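\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\va}{\bm{a}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\ber}{Ber}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}

\title{Ambient Diffusion with Less Corruption:\\ Sharp Thresholds for Learning Clean Denoisers from Corrupted Data}
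\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a denoiser can be trained beyond the measurements in its training set. Ambient Diffusion degrades each measurement matrix $A$ to a matrix $\tilde A$ and learns $\E[\vx_0\mid\tilde A\vx_t,\tilde A]$. From the same data, we construct losses that learn $\E[\vx_0\mid B\vx_t,B]$ for matrices $B$ with \emph{more} measurements than $A$. The choice $B=I$ gives the true score. Let $a$ and $b$ be the sampling rates of $A$ and $B$, and let $\sigma$ be the diffusion noise level. For random inpainting and for Gaussian measurements of bounded data, we find an explicit $\kappa(\sigma)<1$ that locates a sharp threshold. If $b<a/\kappa(\sigma)$, any finite class of models can be learned with a number of samples that does not depend on the dimension. If $b>a/\kappa(\sigma)$, every method needs exponentially many samples in the worst case. For inpainting, a second sharp threshold separates one network evaluation per sample from exponentially many. For arbitrary linear corruptions, we replace the rank condition of Ambient Diffusion by a necessary and sufficient condition.
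\end{abstract}

\section{Introduction}

Diffusion models \cite{ho,song} are built from denoisers, and denoisers are normally fitted to clean examples. In medical and scientific imaging the examples are often incomplete: one records $A\vx_0$ for a known, random, non-invertible matrix $A$. Ambient Diffusion, due to Daras et al.\ \cite{ambient}, trains on such data by hiding a few more measurements. The network sees a degraded matrix $\tilde A$ and is scored on all of $A$. Under a rank condition it provably learns $\E[\vx_0\mid\tilde A\vx_t,\tilde A]$, where $\vx_t$ is a noisy copy of $\vx_0$.

A sampler, however, needs $\E[\vx_0\mid\vx_t]$, which conditions on all of $\vx_t$. The trained network conditions on even fewer measurements than the data contain. We show that, at every noise level, the network can be trained on more measurements than the data contain, and we find exactly how many more.

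\textbf{Prior work in learning from corrupted data.} AmbientGAN \cite{ambientgan} showed that incomplete measurements can determine a distribution. Hiding measurements from the network is also known as measurement splitting \cite{yaman,millard}. Recent work extends it to a single operator when the data have a symmetry \cite{sechaud,elipps}; see \cite{survey} for a survey. In these guarantees, and in GSURE training \cite{gsure}, the network is trained on inputs with no more measurements than were acquired. Consistency losses reach below the noise level of noisy but complete data \cite{consistent,kruse}, with guarantees at the population level. Expectation--maximization and related iterations \cite{rozet,diffem,scsi} aim at the clean distribution directly. The KL convergence rate in \cite{scsi} assumes a bound on a condition number of the corruption. We know of no earlier work that locates the largest learnable sampling rate.

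\textbf{Prior work in comparison of channels.} Our thresholds are instances of two classical orders. An erasure channel can simulate another channel when its erasure probability is at most the Doeblin coefficient of that channel. It is \emph{less noisy} than that channel when its survival probability is at least the contraction coefficient \cite{pw,mp}. Both coefficients are studied for symmetric binary-input channels in \cite{hs}, and $\chi^2$ comparisons are related to variance-dominating signed maps in \cite{hirche}. Our sample lower bound uses the random wiretap codes of Csisz\'ar and K\"orner \cite{ck}. Our evaluation lower bound adapts an idea of Ishai, Korb, Lou and Sahai \cite{ikls}. Signed corrections appear in learning with noisy labels \cite{natarajan}, population recovery \cite{ms} and statistical reductions \cite{lbp}. What we add are explicit denoising losses that reach the thresholds, and proofs that no learner passes them.

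\textbf{Our contributions.} Suppose the data have sampling rate $a$, and we want the best denoiser for inputs with sampling rate $b$ and noise level $\sigma$. Table~\ref{tab} summarizes the results.
\begin{itemize}
\item For both corruption processes analyzed in \cite{ambient}, and for every $b$ and $\sigma$, we give a loss whose expectation equals the supervised loss. For $b=1$ its unique minimizer is $\E[\vx_0\mid\vx_t]$.
\item We obtain variance bounds that do not depend on the dimension, up to an explicit threshold on $b$ that always exceeds $a$. We assume only that the data are bounded. The network can be any measurable function.
\item We prove that this threshold is exact. Past it, exponentially many samples are needed on problems that $O(n)$ clean samples solve.
\item For inpainting, we find the exact threshold for training with one network evaluation per sample. Between the two thresholds, few samples suffice but exponentially many evaluations are needed.
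\item For an arbitrary distribution of $A$, we characterize the matrices $B$ for which $\E[\vx_0\mid B\vx_t]$ can be learned at all.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Inpainting & Gaussian measurements\\
\midrule
Guarantee of \cite{ambient} & $b<a$ & one row fewer than $A$\\
Dimension-free samples, one evaluation each & $b<a/\tau(\sigma)$ & $b<a(1+\sigma^2)$\\
Dimension-free samples & $b\le a/\kappa(\sigma)$ & $b<a(1+\sigma^2)$\\
Exponentially many samples needed & $b>a/\kappa(\sigma)$ & $b>a(1+\sigma^2)$\\
\bottomrule
\end{tabular}
\caption{Input rates $b$ that can be learned from data of rate $a$. The constants $0<\kappa(\sigma)<\tau(\sigma)<1$ are defined in \eqref{eq:constants}.}
\label{tab}
\end{table}

\section{Background}

Let $\vx_0\sim p_0$ be a signal in $\R^n$. We fix a noise level $\sigma=\sigma_t>0$ and write $\vx_t=\vx_0+\sigma\veta$ with $\veta\sim\gN(0,I)$. By Tweedie's formula \cite{efron}, the score of $\vx_t$ is
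\begin{equation}\label{eq:tweedie}
\nabla\log p_t(\vx_t)=\big(\E[\vx_0\mid\vx_t]-\vx_t\big)/\sigma^2 .
\end{equation}
The learner receives independent samples $(A,A\vx_0)$, where $A$ is independent of $\vx_0$ and has a known distribution. Ambient Diffusion draws a matrix $\tilde A$ whose row space satisfies $\row(\tilde A)\subseteq\row(A)$, and minimizes $\E\|A(\vh(\tilde A,\tilde A\vx_t)-\vx_0)\|^2$. The main theorem of \cite{ambient} states that, if $\E[A^TA\mid\tilde A]$ always has full rank, the unique minimizer is $\E[\vx_0\mid\tilde A\vx_t,\tilde A]$.

That theorem is applied in \cite{ambient} to two processes. For each we introduce a target matrix $B$, independent of $(\vx_0,\veta)$, and a set $\gX$ that supports $p_0$. Throughout, $0<a<1$ and $a\le b\le1$.
\begin{itemize}
\item Inpainting: $A$ and $B$ are diagonal, with i.i.d.\ $\ber(a)$ and $\ber(b)$ entries respectively, and $\gX=[-1,1]^n$. The matrix $\tilde A$ of \cite{ambient} has rate $a(1-\delta)$ for some $\delta>0$.
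\item Gaussian measurements: $A$ and $B$ have $m=\lfloor an\rfloor$ and $k=\lfloor bn\rfloor$ i.i.d.\ $\gN(0,I_n)$ rows, and $\gX=\{\vx:\|\vx\|^2\le n\}$. The matrix $\tilde A$ of \cite{ambient} keeps $m-1$ rows.
\end{itemize}
A \emph{model} is a measurable map $\vh(B,\vz)$ with values in $\gX$. Restricting the values costs nothing, since projecting onto $\gX$ cannot increase the error. The supervised risk is
\begin{equation}
R(\vh)=\tfrac1n\,\E\|\vh(B,B\vx_t)-\vx_0\|^2\in[0,4].
\end{equation}
With $\vh^*=\E[\vx_0\mid B\vx_t,B]$ we have $R(\vh)-R(\vh^*)=\frac1n\E\|\vh-\vh^*\|^2$. Hence $\vh^*$ is the unique minimizer of $R$, up to null sets. If $b=1$, then $B$ is invertible and $\vh^*=\E[\vx_0\mid\vx_t]$.

\section{Method}

A \emph{loss} is a possibly randomized function of a model and one corrupted sample. We study two questions.
\begin{enumerate}
\item Is there a loss with expectation $R(\vh)$, even though $B\vx_t$ involves measurements that were never taken?
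\item When can this expectation be estimated with few samples and few network evaluations?
\end{enumerate}
The second question is essential. For inpainting, one could answer the first by waiting for a sample with $A=I$, but that takes about $a^{-n}$ samples.

\subsection{Training}

The idea is to let the diffusion noise hide the missing measurements. Instead of adding independent noise to what was observed, we choose the noise according to what is missing. Averaged over $A$, the input then has the law of a less corrupted observation.

\textbf{Inpainting with one evaluation.} Write $x_i$ for the entries of $\vx_0$. Encode $(B,B\vx_t)$ as a vector $\vzeta\in(\R\cup\{*\})^n$, where $*$ marks an erased entry. Given $\vx_0$, the entries $\zeta_i$ are independent with laws $W_{x_i}$, where
\[
W_x=b\,\gN(x,\sigma^2)+(1-b)\,\delta_* .
\]
We identify such measures with their densities with respect to Lebesgue measure plus a unit mass at $*$. With $g\sim\gN(0,1)$ and $\Phi$ its distribution function, define
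\begin{equation}\label{eq:constants}
\tau=\E\Big|\tanh\frac{1+\sigma g}{\sigma^2}\Big|=2\Phi(1/\sigma)-1,
\qquad
\kappa=\E\tanh^2\frac{1+\sigma g}{\sigma^2}.
\end{equation}
The density $W_{\min}=\min(W_1,W_{-1})$ has mass $1-b\tau$ and lies below $W_x$ for every $x\in[-1,1]$. This part of $W_x$ can be sampled without knowing $x$.

Suppose $b\tau<a$. Keep each observed pixel independently with probability $b\tau/a$, and call the resulting mask $\tilde A$. Draw independently
\[
\zeta_i\sim\frac{W_{x_i}-W_{\min}}{b\tau}\quad\text{if }\tilde A_{ii}=1,
\qquad
\zeta_i\sim\frac{W_{\min}}{1-b\tau}\quad\text{if }\tilde A_{ii}=0 .
\]
The network receives $\vzeta$ and is told neither $A$ nor $\tilde A$. The loss is
\begin{equation}\label{eq:sim}
\ell_{\rm sim}(\vh)=\frac1n\sum_{i=1}^n w_i\,(h_i(\vzeta)-x_i)^2,
\qquad
w_i=\tilde A_{ii}+(A_{ii}-\tilde A_{ii})\frac{1-b\tau}{a-b\tau}.
\end{equation}
It uses only observed pixels, since $w_i=0$ when $A_{ii}=0$.

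\textbf{Inpainting up to the statistical limit.} To go further, we replace the minimum by the harmonic mean and allow signed measures. Set
\[
W_\circ=\frac1{1-b\kappa}\cdot\frac{2W_1W_{-1}}{W_1+W_{-1}},
\qquad
K_j=W_\circ+\frac{A_{jj}}a\,(W_{x_j}-W_\circ).
\]
The signed measure $K_j$ depends on $x_j$ only if that pixel is observed. The loss is
\begin{equation}\label{eq:sgn}
\ell_{\rm sgn}(\vh)=\frac1n\sum_{i=1}^n\frac{A_{ii}}a\int(h_i(\vzeta)-x_i)^2\,W_{x_i}(d\zeta_i)\prod_{j\ne i}K_j(d\zeta_j).
\end{equation}
Any probability measure in place of $W_\circ$ would give the right expectation. The harmonic mean keeps the variance bounded all the way to the threshold.

\textbf{Gaussian measurements.} For this process we set
\[
\kappa=1/(1+\sigma^2).
\]
Let $\va_i$ be the rows of $A$ and let $y_i=\langle\va_i,\vx_0\rangle$. Three measurements already give an exact loss. With a freshly drawn $B$, it is
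\begin{equation}\label{eq:tilt}
\ell_{\rm tilt}(\vh)=\frac1n\,e^{y_1/\sigma}\cos(y_2/\sigma)\,\big(\langle\va_3,\vh(B,\sigma B\va_1)\rangle-y_3\big)^2 .
\end{equation}
Its variance can be exponential in $n$. For a small variance we use
\begin{equation}\label{eq:rot}
\ell_{\rm rot}(\vh)=\frac wn\,\big(\langle\va_m,\vh(B,\vz)\rangle-y_m\big)^2,
\end{equation}
where the weight $w$ and the input $(B,\vz)$ are generated from the first $m-1$ measurements.

Appendix~\ref{app:gauss} gives the construction; here is the idea for $b=1$. The law $\gN(\vx_0,\sigma^2I)$ is invariant under rotations that fix $\vx_0$. An equivariant simulator therefore has to match only two numbers: the length of its output and its inner product with $\vx_0$. Both can be set exactly for an output inside $\row(A)$. Their joint law depends on the unknown norm $\|\vx_0\|$, and the signed weight $w$ corrects for the error in estimating that norm.

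\subsection{Sampling}

With $b=1$, the minimizers of \eqref{eq:sgn} and \eqref{eq:tilt} give the true score through \eqref{eq:tweedie} at every noise level. At the population level, the standard reverse diffusion then applies, without the fixed-mask approximation of \cite{ambient}.

With finitely many samples, the thresholds decide where this is affordable. For Gaussian measurements the condition is $\sigma^2>1/a-1$. This number is the per-coordinate error of the rescaled back-projection $a^{-1}A^+A\vx_0$ when $\|\vx_0\|^2=n$, familiar from orthogonal AMP \cite{oamp}. For inpainting, the one-evaluation loss \eqref{eq:sim} trains the clean denoiser for all $\sigma\ge0.79$ when $20\%$ of the entries are missing. The corresponding ranges for $60\%$ and $90\%$ are $\sigma\ge1.91$ and $\sigma\ge7.96$.

Daras et al.\ also ask whether $\E[\vx_0\mid\vx_t]$ can be recovered from their restoration model. Theorem~\ref{thm:lower} limits any such procedure. When $\kappa>a$, no processing of a model trained on subexponentially many samples recovers the clean denoiser for all distributions, even within a known family of size $e^{O(n)}$.

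\section{Theory}

Our first result gives the guarantees for the four losses. The proofs of all results are in Appendix~\ref{app}.

\begin{theorem}\label{thm:upper}
The following hold for every distribution $p_0$ on $\gX$ and every model $\vh$.
\begin{enumerate}
\item[(a)] For all $b$ and $\sigma$, the losses $\ell_{\rm sgn}$ (inpainting) and $\ell_{\rm tilt}$ (Gaussian measurements, $m\ge3$) have expectation $R(\vh)$. The unique minimizer of either expected loss is therefore
\[
\vh^*(B,B\vx_t)=\E[\vx_0\mid B\vx_t,B].
\]
\item[(b)] Consider inpainting. If $b\kappa\le a$, then $\E\,\ell_{\rm sgn}(\vh)^2\le16/a$. If $b\tau<a$, then $\E\,\ell_{\rm sim}(\vh)=R(\vh)$ and $0\le\ell_{\rm sim}(\vh)\le4/(a-b\tau)$.
\item[(c)] Consider Gaussian measurements with $b\kappa<a$. For $\eps\in(0,\frac12]$ and $n\ge n_0(a,b,\sigma,\eps)$, there is a rule for generating $(w,B,\vz)$, independent of $p_0$ and $\vh$, such that
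\[
|\E\,\ell_{\rm rot}(\vh)-R(\vh)|\le\eps,\qquad \E\,\ell_{\rm rot}(\vh)^2\le\eps^{-C},\qquad C=C(a,b,\sigma).
\]
\end{enumerate}
\end{theorem}

Since $\tau<1$ and $\kappa<1$, parts (b) and (c) cover some $b>a$ at every noise level. In the notation of \cite{ambient}, the further corruption $\delta$ can be negative, down to $\max\{1-1/\kappa,\,1-1/a\}$.

\begin{corollary}\label{cor}
Let $\gH$ be a finite class of models and let $\eps,\beta\in(0,\frac12]$. From $N$ corrupted samples one can select $\hat\vh\in\gH$ such that $R(\hat\vh)\le\min_{\gH}R+\eps$ with probability at least $1-\beta$, where
\begin{itemize}
\item $N=O\big(a^{-1}\eps^{-2}\log(|\gH|/\beta)\big)$ for inpainting with $b\kappa\le a$;
\item $N=O\big(\eps^{-C}\log(|\gH|/\beta)\big)$ for Gaussian measurements with $b\kappa<a$ and $n\ge n_0(a,b,\sigma,\eps)$, with $C=C(a,b,\sigma)$.
\end{itemize}
\end{corollary}

For inpainting this is the usual bound for clean data, multiplied by $1/a$. The next result shows that neither $\kappa$ nor $\tau$ can be improved.

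\begin{theorem}\label{thm:lower}
Fix $a,b,\sigma$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Consider either process, with $b\kappa>a$. There is a family of at most $e^{Cn}$ distributions on $\gX$ with the following property. For every learner that maps at most $e^{cn}$ corrupted samples to a model $\hat\vh$, some $p_0$ in the family has $\E R(\hat\vh)\ge R(\vh^*)+c$.
\item[(b)] Consider inpainting with $b\tau>a$. Take any algorithm that chooses between two black-box models using at most $e^{cn}$ corrupted samples and at most $e^{cn}$ adaptive evaluations. There are a distribution $p_0$ and two models, with risks at most $0.01$ and at least $0.99$, for which it picks the better model with probability at most $0.51$.
\end{enumerate}
\end{theorem}

The learner in (a) may know the family, use unlimited computation and output any model. With clean data, $O(n/\eps^2)$ samples give excess risk $\eps$ on the same family, by selecting among its optimal denoisers. By the proof of Corollary~\ref{cor}, it follows that past the threshold no loss has bias $o(1)$ and second moment $e^{o(n)}$ for all distributions and models. Part (b) shows that the cost of the integral in \eqref{eq:sgn} is unavoidable for black-box models when $a/\tau<b\le a/\kappa$.

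Finally, we allow an arbitrary distribution of $A$. Call a homogeneous polynomial on $\R^n$ \emph{invisible} if, with probability one, it vanishes identically on $\row(A)$.

\begin{theorem}\label{thm:general}
For any distribution of $A$, any fixed matrix $B$ with $n$ columns and any $\sigma>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The gradient of every invisible polynomial vanishes on $\row(B)$.
\item[(ii)] For every polynomial map $\vh$ into $\R^n$ there is a loss $\ell$ such that, for all $\vx\in\R^n$,
\[
\E_A\,\ell(\vh;A,A\vx)=\E_{\veta}\|\vh(B(\vx+\sigma\veta))-\vx\|^2-\|\vx\|^2 .
\]
\item[(iii)] Among compactly supported $p_0$, the law of $(A,A\vx_0)$ determines the function $\vz\mapsto\E[\vx_0\mid B\vx_t=\vz]$.
\end{enumerate}
If they hold and $p_0$ has compact support, the minimizers of the expected loss over polynomials of degree at most $d$ converge in $L^2$ to $\E[\vx_0\mid B\vx_t]$ as $d\to\infty$. The rank condition of \cite{ambient} implies (i) for $B=\tilde A$, almost surely.
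\end{theorem}

For $B=I$, the equivalence of (i) and (iii) is essentially the sharp Cram\'er--Wold theorem of \cite{cfr}. Two examples show how (i) differs from the rank condition.
\begin{itemize}
\item One Gaussian measurement, $n\ge2$. The rank condition forces $\tilde A=0$. No nonzero polynomial is invisible, so (i) holds for every $B$.
\item Block inpainting. Suppose every mask deletes the same positive number of pixels. Let $B$ be one of the masks, with observed set $S$, and let $j\notin S$. Then $\xi_j\prod_{i\in S}\xi_i$ is invisible and violates (i). Here no method can do without further corruption.
\end{itemize}

\textbf{Limitations.} We assume bounded data and noiseless measurements, whereas the theorem of \cite{ambient} does not need boundedness. The inpainting thresholds are for independently erased scalar entries, and we do not treat color channels that are erased together. We leave open the boundary case $b\kappa=a$ for Gaussian measurements, and the number of evaluations at $b\tau=a$. The constant $n_0$ is not explicit. The lower bounds are worst-case, so structured data may be easier. We report no experiments.

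\appendix
\section{Proofs}\label{app}

We prove Theorem~\ref{thm:upper} for each fixed value $\vx_0=\vx\in\gX$, with bounds uniform in $\vx$. Averaging over $p_0$ gives the stated result.

\subsection{Inpainting}

Let $\bar W=(W_1+W_{-1})/2$ and $T=(W_1-W_{-1})/(W_1+W_{-1})$. Thus $T(\zeta)=\tanh(\zeta/\sigma^2)$ on $\R$ and $T(*)=0$. (If $b=1$, omit the point $*$.) By symmetry, $\int|T|\bar W=b\tau$ and $\int T^2\bar W=b\kappa$. Hence $W_{\min}=(1-|T|)\bar W$ has mass $1-b\tau$. The harmonic mean $H=2W_1W_{-1}/(W_1+W_{-1})=(1-T^2)\bar W$ has mass $1-b\kappa$, so $W_\circ$ is a probability density.

\begin{lemma}\label{lem:pixel}
For all $x\in[-1,1]$, we have $W_x\ge W_{\min}$ and $\int W_\circ^2/W_x\le1/(1-b\kappa)$.
\end{lemma}
\begin{proof}
For each $\zeta$, the function $x\mapsto1/W_x(\zeta)$ is convex. This gives the first claim and reduces the second to $x=\pm1$. By the symmetry $\zeta\mapsto-\zeta$, the integrals at $x=1$ and $x=-1$ are equal. Both therefore equal their average, which is $\int W_\circ^2/H=1/(1-b\kappa)$.
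\end{proof}

\begin{lemma}\label{lem:tensor}
Let $f$ be a bounded function of $(\zeta_j)_{j\in S}$, where $S\subseteq\{1,\dots,n\}$. Let $W=\prod_{j\in S}W_{x_j}$ and $\hat f=\int f\prod_{j\in S}K_j(d\zeta_j)$. Then $\E_A\hat f=\int f\,dW$. If $b\kappa\le a$, then also $\E_A\hat f^2\le\int f^2\,dW$.
\end{lemma}
\begin{proof}
Write $K_j=(1+\xi_j\psi_j)W_{x_j}$, where $\xi_j=1-A_{jj}/a$ and $\psi_j=W_\circ(\zeta_j)/W_{x_j}(\zeta_j)-1$. The $\xi_j$ are independent, with mean zero and variance $(1-a)/a$. Under $W$ the $\psi_j$ are independent with mean zero. By Lemma~\ref{lem:pixel}, $\|\psi_j\|^2\le b\kappa/(1-b\kappa)$ in $L^2(W)$.

For $I\subseteq S$, let $\xi_I$ and $\psi_I$ denote the products over $j\in I$. Expanding gives $\hat f=\sum_{I\subseteq S}\xi_I\langle f,\psi_I\rangle$. Only $I=\emptyset$ contributes to the mean, which proves the first claim. The $\xi_I$ are orthogonal, so
\[
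\E_A\hat f^2=\sum_I\Big(\frac{1-a}a\Big)^{|I|}\langle f,\psi_I\rangle^2
\le\sum_{I:\,\psi_I\ne0}\Big(\frac{1-a}a\cdot\frac{b\kappa}{1-b\kappa}\Big)^{|I|}\frac{\langle f,\psi_I\rangle^2}{\|\psi_I\|^2}.
\]
If $b\kappa\le a$, the last factor in parentheses is at most one. The $\psi_I$ are orthogonal in $L^2(W)$, so Bessel's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for inpainting]
Let $f_i=\int(h_i(\vzeta)-x_i)^2W_{x_i}(d\zeta_i)$. This is a function of $(\zeta_j)_{j\ne i}$ with values in $[0,4]$. We have $\ell_{\rm sgn}=\frac1n\sum_i(A_{ii}/a)\hat f_i$, and $\hat f_i$ is independent of $A_{ii}$. Lemma~\ref{lem:tensor} gives $\E\ell_{\rm sgn}=R(\vh)$. If $b\kappa\le a$, it also gives $\E(A_{ii}\hat f_i/a)^2\le16/a$ for each $i$. By convexity, $\E\ell_{\rm sgn}^2\le16/a$.

Now let $b\tau<a$. By Lemma~\ref{lem:pixel}, the two measures used to draw $\zeta_i$ are probability measures. The $\tilde A_{ii}$ are i.i.d.\ $\ber(b\tau)$, so the $\zeta_i$ are independent with laws $(W_{x_i}-W_{\min})+W_{\min}=W_{x_i}$. Given $\tilde A$, the vector $\vzeta$ is independent of $A$. Moreover,
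\[
\Pr(A_{ii}=1\mid\tilde A_{ii}=0)=\frac{a-b\tau}{1-b\tau}.
\]
Hence $\E[w_i\mid\tilde A,\vzeta]=1$, and so $\E\ell_{\rm sim}=R(\vh)$. The bound on $\ell_{\rm sim}$ follows from $0\le w_i\le1/(a-b\tau)$.
\end{proof}

\subsection{Gaussian measurements}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a) for Gaussian measurements]
Averaging over $\va_3$ turns the square in \eqref{eq:tilt} into $\|\vh(B,\sigma B\va_1)-\vx\|^2$. Averaging over $\va_2$ turns the cosine into $e^{-\|\vx\|^2/(2\sigma^2)}$. The remaining weight is $\exp(\langle\va_1,\vx\rangle/\sigma-\|\vx\|^2/(2\sigma^2))$. This is the density of $\gN(\vx/\sigma,I)$ with respect to $\gN(0,I)$, so it changes the law of $\sigma\va_1$ to $\gN(\vx,\sigma^2I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Fix $\gamma>0$ with $b\kappa<a-\gamma$. The constants $C$ below depend only on $a,b,\sigma$ and may change from line to line. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

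Let $A'$ consist of the first $m-1$ rows of $A$. From $(A',A'\vx)$ we generate $(w,B,\vz)$ with $|w|\le\eps^{-C}$ and
\begin{equation}\label{eq:goal}
\big|\E[w f(B,\vz)]-\E f(B,B(\vx+\sigma\veta))\big|\le\eps/4\qquad\text{whenever }|f|\le1 .
\end{equation}
This suffices. Indeed, given $(w,B,\vz)$, the loss \eqref{eq:rot} has mean $w\|\vh-\vx\|^2/n$ and second moment $3w^2\|\vh-\vx\|^4/n^2$, and $\|\vh-\vx\|^2/n\le4$.

If $A'\vx=0$, output $w=1$ and $\vz=\sigma B\veta$ with fresh $B$ and $\veta$. This is exact for $\vx=0$ and has probability zero otherwise. Assume from now on that $\vx\ne0$.

\emph{Step 1: moving to the row space of $B$.} Draw independent standard Gaussian matrices $B'\in\R^{k\times n}$ and $G\in\R^{(m-1)\times k}$, and let $Q'=(B'B'^T)^{-1/2}B'$. Draw $O$ uniformly among the orthogonal matrices with $\row(GQ'O)=\row(A')$. Since $\row(A')$ is a uniformly random subspace, $O$ is Haar distributed given $(B',G)$. Hence $B=B'O$ is standard Gaussian and independent of $G$.

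Put $\vx'=Q'O\vx=(BB^T)^{-1/2}B\vx$ and $r=\|\vx'\|$. The vector $G\vx'$ can be computed from $A'\vx$. We will generate $\vz'\in\R^k$ and output $\vz=(BB^T)^{1/2}\vz'$. Given $B$, the desired law of $\vz'$ is $\gN(\vx',\sigma^2I_k)$.

The variable $r^2$ is the squared length of a uniformly random rank-$k$ projection of $\vx$. It has mean at most $k$ and variance $O(n)$. So, with probability $1-o(1)$ uniformly in $\vx$,
\begin{equation}\label{eq:range}
0<r^2\le k+n^{2/3}.
\end{equation}
In Steps 2--4 we condition on a matrix $B$ satisfying \eqref{eq:range}. Split $G$ into $G_2$, with $m_2=\lceil\gamma n\rceil$ rows, and $G_1$, with the remaining rows.

\emph{Step 2: simulation when $r$ is known.} For $s>0$, let $\Lambda_s$ be the law of
\[
(D,L)=\big(s(s+\sigma g),\ (s+\sigma g)^2+\sigma^2\chi^2_{k-1}\big),
\]
where $g\sim\gN(0,1)$ and the chi-square variable are independent. Then $\Lambda_r$ is the law of $(\langle\vz',\vx'\rangle,\|\vz'\|^2)$ for $\vz'\sim\gN(\vx',\sigma^2I_k)$.

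Let $\vv$ be the projection of $\vx'$ onto $\row(G_1)$, which is computable. Let $\bm e$ be a uniform unit vector in $\row(G_1)\cap\vv^\perp$, and note that $\bm e\perp\vx'$. Given $(D,L)$, set
\[
\vz'=\frac{D}{\|\vv\|^2}\,\vv+\Big(L-\frac{D^2}{\|\vv\|^2}\Big)^{1/2}\bm e\qquad\text{if }D^2\le L\|\vv\|^2 .
\]
Otherwise declare failure and set $\vz'=0$. Without failure, $\langle\vz',\vx'\rangle=D$ and $\|\vz'\|^2=L$. Let $\mathsf M$ be the resulting Markov kernel from $(D,L)$ to $\vz'$, including the randomness of $G_1$ and $\bm e$. We claim that, uniformly over \eqref{eq:range},
\begin{equation}\label{eq:known}
\|\Lambda_r\mathsf M-\gN(\vx',\sigma^2I_k)\|_1\to0 .
\end{equation}

The ratio $\|\vv\|^2/r^2$ has a beta law and tends in probability to $(a-\gamma)/b>\kappa$. Under $\Lambda_r$,
\[
\frac{D^2}{Lr^2}=\frac{(r+\sigma g)^2}{(r+\sigma g)^2+\sigma^2\chi^2_{k-1}}\le\frac1{1+\sigma^2}+o_P(1)=\kappa+o_P(1),
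\]
uniformly over \eqref{eq:range}. Thus failure has probability $o(1)$. For the analysis, replace the output on failure by a uniform point of $\{\vz':\langle\vz',\vx'\rangle=D,\ \|\vz'\|^2=L\}$. These sets are the orbits of the group of orthogonal maps fixing $\vx'$. The modified output has a law invariant under that group, and its orbit has law $\Lambda_r$. Its law is therefore exactly $\gN(\vx',\sigma^2I_k)$. This proves \eqref{eq:known}.

\emph{Step 3: a weighted guess for $r$.} We use a deconvolution kernel, as in \cite{sc}. Write $\hat f(\omega)=\int e^{i\omega u}f(u)\,du$. By Cauchy--Schwarz and Plancherel,
\begin{equation}\label{eq:h1}
\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2 .
\end{equation}
We have $\|G_2\vx'\|=r\chi$, where $\chi^2\sim\chi^2_{m_2}$. Let $\Xi=\sqrt n(\log\chi-\E\log\chi)$, with characteristic function $\varphi$. The product formula for the gamma function gives
\[
|\varphi(\omega)|^{-2}=\frac{\Gamma(m_2/2)^2}{|\Gamma((m_2+i\omega\sqrt n)/2)|^2}=\prod_{j\ge0}\Big(1+\frac{n\omega^2}{(m_2+2j)^2}\Big)\le e^{\omega^2/\gamma},
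\]
because $\sum_{j\ge0}(m_2+2j)^{-2}\le1/m_2$ for $m_2\ge2$. Expanding at $\omega=0$ shows $\E\Xi^2\le1/\gamma$, so $|\varphi'|\le\gamma^{-1/2}$.

Fix a smooth even function $\psi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\Omega\ge1$, define real Schwartz functions $J$ and $F$ by
\[
\hat J(\omega)=\psi(\omega/\Omega),\qquad\hat F=\hat J/\varphi .
\]
By \eqref{eq:h1} and the bounds on $\varphi$, we have $\|F\|_1\le e^{C\Omega^2}$.

Draw $\Theta$ with density $|F|/\|F\|_1$, and set
\[
w=\|F\|_1\sign F(\Theta),\qquad
s=\|G_2\vx'\|\,e^{-\E\log\chi+\Theta/\sqrt n}=r\,e^{(\Xi+\Theta)/\sqrt n}.
\]
Draw $(D,L)\sim\Lambda_s$ and apply $\mathsf M$ to obtain $\vz'$. This completes the construction. The convolution of $F$ with the law of $\Xi$ is $J$, and $G_1,G_2,\Theta$ are independent. Hence, for bounded $f$,
\begin{equation}\label{eq:mix}
\E[wf(\vz')\mid B]=\int f\,d(\bar\Lambda_r\mathsf M),\qquad
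\bar\Lambda_r=\int J(u)\,\Lambda_{re^{u/\sqrt n}}\,du .
\end{equation}

\emph{Step 4: the effect of $J$.} Let $d_0^2=4/\sigma^2+2/\sigma^4$. We show that, for fixed $\Omega$,
\begin{equation}\label{eq:smooth}
\limsup_{n\to\infty}\ \sup_{r}\ \|\bar\Lambda_r-\Lambda_r\|_1\le Ce^{-\Omega^2/(4d_0^2)},
\end{equation}
where the supremum is over \eqref{eq:range}. It suffices to consider sequences along which $r^2/n\to\varrho\in[0,b]$. Use the invertible change of variables
\[
g_1=\frac{D-r^2}{\sigma r},\qquad g_2=\frac{L-D^2/r^2-\sigma^2(k-1)}{\sigma^2\sqrt{2k}} .
\]
Fix $u$ and let $s=re^{u/\sqrt n}$. Under $\Lambda_s$, the variable $g_1$ is Gaussian, with mean tending to $2u\sqrt\varrho/\sigma$ and variance tending to one. Also,
\[
g_2=\frac{\chi^2_{k-1}-(k-1)}{\sqrt{2k}}+\frac{(s+\sigma g)^2(1-s^2/r^2)}{\sigma^2\sqrt{2k}} .
\]
The first term is independent of $g_1$. It converges in total variation to $\gN(0,1)$, by Stirling's formula and Scheff\'e's lemma. The second term is a function of $g_1$ and tends in probability to $-2u\varrho/(\sigma^2\sqrt{2b})$. So the law of $(g_1,g_2)$ converges in total variation to $\gN(u\bm d,I_2)$, where
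\[
\bm d=\Big(\frac{2\sqrt\varrho}\sigma,\ -\frac{2\varrho}{\sigma^2\sqrt{2b}}\Big),\qquad\|\bm d\|\le d_0 .
\]

The function $J$ is integrable and does not depend on $n$. By dominated convergence, $\|\bar\Lambda_r-\Lambda_r\|_1$ tends to the norm of
\[
\int J(u)\,\gN(u\|\bm d\|,1)\,du-\gN(0,1).
\]
This measure has Fourier transform $(\hat J(\|\bm d\|\omega)-1)e^{-\omega^2/2}$. The transform vanishes for $|\omega|\le\Omega/d_0$, and both it and its derivative are at most $C(1+|\omega|)e^{-\omega^2/2}$ in absolute value. Now \eqref{eq:h1} gives \eqref{eq:smooth}.

\emph{Step 5: conclusion.} A Markov kernel does not increase $\|\cdot\|_1$. By \eqref{eq:known}, \eqref{eq:mix} and \eqref{eq:smooth}, the left side of \eqref{eq:goal} is at most $Ce^{-\Omega^2/(4d_0^2)}+o(1)$, uniformly in $\vx$ and $f$. Here the matrices $B$ violating \eqref{eq:range} contribute $(1+e^{C\Omega^2})\,o(1)$. Take $\Omega^2$ to be a large constant multiple of $\log(1/\eps)$, and then take $n$ large. This gives \eqref{eq:goal} with $|w|\le\eps^{-C}$.
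\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use the median-of-means estimator. Theorem~\ref{thm:upper} supplies a loss with bias at most $\eps/4$ and second moment at most $V$, where $V=16/a$ or $V=(\eps/4)^{-C}$. By Chebyshev's inequality, its average over $\lceil64V/\eps^2\rceil$ samples is within $\eps/4$ of its mean with probability at least $3/4$. Take the median of $O(\log(|\gH|/\beta))$ independent averages. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ this median is within $\eps/2$ of $R(\vh)$ for every $\vh\in\gH$. Output the model with the smallest median.
\end{proof}

\subsection{Lower bound on samples}

For a pair of random variables $(U,V)$, let $\imath_V(u,v)$ be the logarithm of the density of $P_{V\mid U=u}$ with respect to $P_V$. We abbreviate $\imath_V=\imath_V(U,V)$. The following soft-covering bound is standard \cite{hayashi}; we include its short proof.

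\begin{lemma}\label{lem:cover}
If $U_1,\dots,U_M$ are independent copies of $U$, then for every $\lambda$,
\[
\E\,\TV\Big(\frac1M\sum_lP_{V\mid U=U_l},\,P_V\Big)\le\Pr(\imath_V>\lambda)+\tfrac12\sqrt{e^\lambda/M}.
\]
\end{lemma}
\begin{proof}
Take an independent $V'\sim P_V$ and put $L_l=e^{\imath_V(U_l,V')}$. The left side equals $\frac12\E|\frac1M\sum_lL_l-1|$. Given $V'$, the $L_l$ are i.i.d.\ with mean one. Split $L_l$ according to whether $L_l\le e^\lambda$, and center both parts given $V'$. The lower part has conditional variance at most $e^\lambda$, so it contributes at most $\frac12\sqrt{e^\lambda/M}$. The upper part contributes at most $\E[L_1\mathbf 1\{L_1>e^\lambda\}]=\Pr(\imath_V>\lambda)$.
\end{proof}

Now take a pair $(U,X)$ with $X\in\R^n$. Let $Y=(A,AX)$ and $Z=(B,B(X+\sigma\veta))$, and let $\bar X$ be the projection of $X$ onto $\gX$. Put
\[
e_0=\tfrac1n\E\|\bar X-\E[\bar X\mid Z]\|^2,\qquad e_1=\tfrac1n\E\|\bar X-\E[\bar X\mid Z,U]\|^2 .
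\]
The next lemma provides a hidden variable $U$ that helps denoising and is more visible in $Z$ than in $Y$.

\begin{lemma}\label{lem:pair}
Suppose $b\kappa>a$. For either process there are constants $0<r_1<r_2<r_3$ and $c_0,\Delta>0$, and a pair $(U,X)$ for each large $n$, such that $e_0-e_1\ge\Delta$ and
\[
\Pr(\imath_Y>r_1n)+\Pr(X\notin\gX)\le e^{-c_0n},\qquad
\Pr(\imath_Z<r_2n)+\Pr(\imath_X>r_3n)\to0 .
\]
\end{lemma}
\begin{proof}
\emph{Inpainting.} Let $(U_i,X_i)$ be i.i.d.\ pairs of uniform signs with $\E U_iX_i=\theta\in(0,1)$. Then $X\in\gX$ and $\imath_X\le n\log2$, while
\[
\imath_Y=\sum_i\log(1+\theta U_iA_{ii}X_i),\qquad\imath_Z=\sum_i\log(1+\theta U_iT(\zeta_i)).
\]
Each summand has the form $\log(1+\theta U_iV_i)$ with $|V_i|\le1$. Its mean is $\E[(1+\theta U'V_i)\log(1+\theta U'V_i)]$ for an independent uniform sign $U'$, and this equals $\frac12\theta^2\E V_i^2+O(\theta^4)$. Here $\E V_i^2$ is $a$ for $Y$ and $b\kappa$ for $Z$. Fix $\theta$ small enough that the mean for $Y$ is the smaller one, and choose $r_1<r_2$ strictly between the two means. Hoeffding's inequality gives the probability bounds. Finally, with $T=T(\zeta_i)$,
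\[
\E[X_i\mid Z,U]-\E[X_i\mid Z]=\frac{T+\theta U_i}{1+\theta U_iT}-T=\frac{\theta U_i(1-T^2)}{1+\theta U_iT}\ne0 .
\]
The mean square of this difference is $e_0-e_1$, which is thus a positive constant.

\emph{Gaussian measurements.} Choose $\rho<1$ with $b\rho/(\rho+\sigma^2)>a$. Let $U\sim\gN(0,\theta\rho I)$, and given $U$ let $X\sim\gN(U,(1-\theta)\rho I)$. Then $X\sim\gN(0,\rho I)$, so $\Pr(X\notin\gX)$ is exponentially small and $\E\|X-\bar X\|^2=o(n)$.

Work in orthonormal bases of $\row(A)$, $\row(B)$ and $\R^n$. Then $\imath_Y$, $\imath_Z$ and $\imath_X$ are sums of $m$, $k$ and $n$ i.i.d.\ terms respectively. Each term is a quadratic polynomial in a Gaussian pair, so Chernoff bounds apply. The terms have mean $-\frac12\log(1-\theta)$ for $Y$ and $X$, and mean $-\frac12\log(1-\theta\rho/(\rho+\sigma^2))$ for $Z$. For small $\theta$, it follows that $\lim\E\imath_Y/n<\lim\E\imath_Z/n$. Choose $r_1<r_2$ strictly between these limits, and choose $r_3$ large.

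By the Gaussian conditioning formula, $e_0\to v(\rho)$ and $e_1\to v((1-\theta)\rho)$, where $v(s)=(1-b)s+bs\sigma^2/(s+\sigma^2)$. Since $v$ is strictly increasing, $e_0-e_1$ has a positive limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take the pair from Lemma~\ref{lem:pair}. For any law $\nu$ of $X$, define $R_\nu(\vh)=\frac1n\E\|\vh(Z)-\bar X\|^2$. This is the usual risk when $\nu$ is supported on $\gX$. It is linear in $\nu$ and satisfies $|R_\nu-R_{\nu'}|\le4\TV(\nu,\nu')$.

Let $M=\lceil e^{(r_1+r_2)n/2}\rceil$ and $M'=\lceil e^{r_3n}\rceil$. Draw independent copies $U_{jl}$ of $U$ for $j\le M'$ and $l\le M$. Let $\nu_j=\frac1M\sum_lP_{X\mid U=U_{jl}}$, and let $\mu_j$ be the image of $\nu_j$ under projection onto $\gX$. Our family is $\mu_1,\dots,\mu_{M'}$. Note that $\E\TV(\mu_j,\nu_j)\le\Pr(X\notin\gX)$. We need three estimates, each in expectation over the array $(U_{jl})$.

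First, let $\alpha_j$ be the total variation distance between $P_Y$ and the law of a corrupted sample from $\mu_j$. Lemma~\ref{lem:cover} with $\lambda=r_1n$ gives $\E\alpha_j\le e^{-2c_1n}$ for some $c_1>0$ and all large $n$.

Second, let $\bar\mu$ be the average of the $\mu_j$. Lemma~\ref{lem:cover}, applied to all $MM'$ copies with $\lambda=r_3n$, gives $\E\TV(\bar\mu,P_X)\to0$.

Third, let $R_j^*=\min_{\vh}R_{\mu_j}(\vh)$. Consider the model that finds the first $l$ with $\imath_Z(U_{jl},Z)\ge r_2n$ and outputs $\E[\bar X\mid Z,U=U_{jl}]$, or outputs zero if there is no such $l$. Let $X\sim\nu_j$. The index that generated $X$ passes the test with probability $1-o(1)$. Every other $U_{jl}$ is independent of $Z$, so by Markov's inequality it passes with probability at most $e^{-r_2n}$. Since $Me^{-r_2n}\to0$, we get $\E R_j^*\le e_1+o(1)$.

Adding the three estimates, we can fix an array for which
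\begin{equation}\label{eq:array}
\frac1{M'}\sum_j\big(R_j^*+4e^{c_1n}\alpha_j\big)+4\TV(\bar\mu,P_X)\le e_1+o(1).
\end{equation}
Take a learner that uses $N\le e^{c_1n}$ samples. Let $\hat\vh_j$ be its output on samples from $\mu_j$, and $\hat\vh_0$ its output on samples from $P_Y$. Then $\E R_{\mu_j}(\hat\vh_j)\ge\E R_{\mu_j}(\hat\vh_0)-4N\alpha_j$. Also, every model satisfies $R_{\bar\mu}(\vh)\ge e_0-4\TV(\bar\mu,P_X)$. Together with \eqref{eq:array}, these give
\[
\frac1{M'}\sum_j\big(\E R_{\mu_j}(\hat\vh_j)-R_j^*\big)\ge e_0-e_1-o(1)\ge\Delta/2 .
\]
Some $j$ attains at least the average, so the claim holds with $c=\min(c_1,\Delta/2)$.
\end{proof}

\subsection{Lower bound on evaluations}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\Delta=(b\tau-a)/3$, $q=e^{-\Delta^2n/2}$ and $M=\lceil q^{-1/2}\rceil$. By Hoeffding's inequality, a sum of at most $n$ independent variables in $[-1,1]$ exceeds its mean by $\Delta n$ or more with probability at most $q$. The same holds for the lower tail.

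Say that $\vzeta$ \emph{matches} $\vx\in\{\pm1\}^n$ if $\sum_ix_i\sign(\zeta_i)\ge(a+2\Delta)n$, where $\sign(*)=0$. Draw two independent lists, each of $M$ i.i.d.\ uniform sign vectors. For $j\in\{0,1\}$, let $\mu_j$ be uniform on list $j$. Let $\vh_j(\vzeta)$ be the first vector of list $j$ that $\vzeta$ matches, or zero if there is none.

Suppose $\vzeta$ is generated from a list entry $\vx$. Since $\E[x_i\sign(\zeta_i)]=b\tau=a+3\Delta$, it matches $\vx$ with probability at least $1-q$. It matches any other given entry with probability at most $q$. The zero output has normalized error one. Taking expectations over the lists, we obtain
\[
\E R_{\mu_j}(\vh_j)\le4Mq,\qquad\E\big(1-R_{\mu_j}(\vh_{1-j})\big)_+\le Mq .
\]
By Markov's inequality, with probability $1-o(1)$ the lists are \emph{good}: for both $j$, we have $R_{\mu_j}(\vh_j)\le0.01$ and $R_{\mu_j}(\vh_{1-j})\ge0.99$.

Let $j$ be uniform. Give the algorithm $N\le q^{-1/5}$ samples from $\mu_j$ and at most $q^{-1/5}$ evaluations of $\vh_0$ and $\vh_1$. Let $\mathcal E$ be the event that the samples come from distinct list positions and that each mask reveals at most $(a+\Delta)n$ entries. Then $\Pr(\mathcal E)\ge1-N^2/M-Nq=1-o(1)$.

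Consider a dummy run, with the same samples and random coins, in which every evaluation returns zero. Given $\mathcal E$, the law of the samples does not depend on $j$. So the dummy run identifies $j$ with probability at most $\frac12+o(1)$.

Now condition on $\mathcal E$, on $j$, and on the sampled positions, the samples and the coins. The queries of the dummy run are then fixed. Each of the $2M$ vectors has at most $(a+\Delta)n$ revealed entries, and its other entries are independent uniform signs. Hence a given query matches a given vector with probability at most $q$. The probability of any match is at most $2Mq^{4/5}=o(1)$. If there is no match, the real run coincides with the dummy run.

The real run therefore succeeds with probability at most $\frac12+o(1)$. This remains true after conditioning on the lists being good. So some good lists and some $j$ give success probability at most $0.51$. This proves the claim with $c=\Delta^2/10$.
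\end{proof}

\subsection{General corruption processes}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{(i) implies (ii).} Identify a homogeneous polynomial $P$ of degree $d\ge1$ with the symmetric tensor satisfying $P(\xi)=\langle P,\xi^{\otimes d}\rangle$. Let $\Pi=A^+A$ be the orthogonal projector onto $\row(A)$. The operator $S_d=\E[\Pi^{\otimes d}]$ is self-adjoint on symmetric tensors, and $\langle P,S_dP\rangle=\E\|\Pi^{\otimes d}P\|^2$. The tensor $\Pi^{\otimes d}P$ represents $\xi\mapsto P(\Pi\xi)$. Hence $\ker S_d$ consists exactly of the invisible polynomials of degree $d$.

If $Q\perp\ker S_d$, then $\langle S_d^+Q,(\Pi\vx)^{\otimes d}\rangle$ is computable from $(A,A\vx)$ and has mean $Q(\vx)$. Take $Q(\vx)=\langle\vv,\vx\rangle\langle\xi,\vx\rangle^{d-1}$ with $\vv\in\R^n$ and $\xi\in\row(B)$. For invisible $P$, condition (i) gives $\langle P,Q\rangle=\langle\vv,\nabla P(\xi)\rangle/d=0$. So each such $Q$ has an unbiased estimator. By polarization, these $Q$ and the constants span all polynomials of the form $q_0(B\vx)+\sum_ix_iq_i(B\vx)$. The right side of (ii) has this form.

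\emph{(ii) implies (iii).} For every polynomial map $\vh$, the law of the data determines
\[
\E\|\vh(B\vx_t)\|^2-2\,\E\langle\vh(B\vx_t),\vx_0\rangle .
\]
Replacing $\vh$ by $-\vh$ and polarizing, it determines $\E q(B\vx_t)$ and $\E[\vx_0\,q(B\vx_t)]$ for every polynomial $q$. The vector $B\vx_t$ has a finite moment generating function. Its law is therefore determined by its moments, and polynomials are dense in $L^2$ of that law. The minimizer over degree at most $d$ is the orthogonal projection of $\E[\vx_0\mid B\vx_t]$ onto those polynomials. These projections are determined by the law of the data and converge to $\E[\vx_0\mid B\vx_t]$. This proves (iii) and the convergence claim.

\emph{(iii) implies (i).} Let $P$ be invisible of degree $d\ge1$. Let $\psi$ be smooth and supported inside the cube $[-1,1]^n$, with $\int\psi=1$. For small $\eps>0$, the functions $p_\pm=2^{-n}\pm\eps P(\partial)\psi$ are probability densities on the cube. Their characteristic functions differ by
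\[
D(\xi)=2\eps(-i)^dP(\xi)\hat\psi(\xi),
\]
which almost surely vanishes on $\row(A)$. So $p_+$ and $p_-$ give the same law to $(A,A\vx_0)$. By (iii), they have the same conditional expectation.

They also give the same law to $B\vx_t$. This is trivial if $B=0$. Otherwise we may assume that $B$ has orthonormal rows, and Tweedie's formula shows that the two positive densities of $B\vx_t$ have the same score. Consequently $\E e^{i\langle\xi,\vx_t\rangle}$ and $\E[\vx_0e^{i\langle\xi,\vx_t\rangle}]$ agree under $p_+$ and $p_-$ for all $\xi\in\row(B)$. Dividing by $e^{-\sigma^2\|\xi\|^2/2}$ shows that $D$ and $\nabla D$ vanish on $\row(B)$. Since $\hat\psi(0)=1$, both $P$ and $\nabla P$ vanish near the origin in $\row(B)$. By homogeneity they vanish on all of $\row(B)$.

\emph{The rank condition implies (i).} The invisible polynomials have a countable spanning set, so almost surely all of them vanish on $\row(A)$. On this event, differentiating along $\row(A)$ gives $A\nabla P(\xi)=0$ for every invisible $P$ and every $\xi\in\row(\tilde A)\subseteq\row(A)$. Hence, for almost every $\tilde A$, we have $\E[A^TA\mid\tilde A]\,\nabla P(\xi)=0$ for all such $P$ and $\xi$. Full rank forces $\nabla P(\xi)=0$.
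\end{proof}

\end{document}
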